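\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Regret Analysis of Adaptive Learning-Based Task Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vehicular edge computing, a vehicle can find its fastest neighbor by trial, using the tasks it has to offload anyway. The ALTO algorithm of Sun \emph{et al.} makes these trials cheap by exploring on small tasks and exploiting on large ones. However, its index is not a confidence bound on large tasks, and the existing proof of its regret bound for random task sizes relies on high-probability lower bounds for the number of selections of every neighbor. In this work, we give a short proof that needs no such bounds. It rests on one stopping time, whose mean is controlled by Wald's identity, and the only result it quotes is Hoeffding's inequality. We recover all three regret theorems for ALTO with their original constants. The same argument proves the conjectured $O(B\ln T)$ regret for random task sizes over $T$ periods and $B$ successive neighbor sets.
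\end{abstract}

\section{Introduction}
Vehicular edge computing lets a \emph{task vehicle} (TaV) send its computation tasks to nearby \emph{service vehicles} (SeVs). The TaV does not know which SeV is fastest, so it faces a multi-armed bandit problem in which arms come and go, and the price of a mistake is proportional to the size of the task.

Sun \emph{et al.} \cite{sun2019} proposed the adaptive learning-based task offloading (ALTO) algorithm for this problem. It is an upper confidence bound (UCB) rule whose exploration term shrinks as the task grows. Their central guarantee, \cite[Theorem 2]{sun2019}, concerns random task sizes. It says that ALTO obeys the usual UCB bound on the number of suboptimal selections, and that with a single size threshold only the small tasks contribute to the logarithmic term of the regret.

The difficulty lies in the large tasks. On them ALTO may be purely greedy, and the UCB argument says nothing. The proof in \cite{sun2019} is a reduction to the analysis of Wu, Guo and Liu \cite{wu2018}, which shows that at any given time every arm has, with high probability, been sampled enough for a greedy decision to be correct.

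Our approach is to count wrong decisions along each sample path. Beyond some random sample size $L$, of finite mean, all empirical means are accurate. A bad SeV can be selected only $L+1$ times before it passes this size, and it does not matter when those selections occur. We therefore have to wait only for the \emph{best} SeV to pass it. The contributions are as follows.

1) We give a self-contained proof of \cite[Theorem 2]{sun2019}. It consists of the textbook UCB count, one expected waiting time, and one comparison of indices. It uses no lower bound on the selections of a suboptimal SeV, no tail bound for a selection count, and no concentration bound for the task sizes.

2) We also prove the other two theorems of \cite{sun2019}. Theorems 1--3 below carry the same numbers as there.

3) With no further lemma, we prove \cite[Conjecture 1]{sun2019}, in which the task sizes are random and the SeV set changes as well.

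Section \ref{related} reviews earlier work. Sections \ref{model} and \ref{algo} recall the model and the algorithm, Section \ref{analysis} presents the bounds, and Section \ref{concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{related}
\subsection{Task Offloading and Opportunistic Bandits}
ALTO and its conference version \cite{sun2018} combine two variants of UCB1 \cite{auer2002}: volatile UCB \cite{bnaya2013}, which gives each arm its own clock, and AdaUCB \cite{wu2018}, which scales exploration by an external load.

The closest work is the analysis in \cite[Section 4]{wu2018}. It first shows that the best arm receives a linear share of the low-load rounds with high probability. It then bounds the pulls of each suboptimal arm from above in expectation and from below with high probability, and finally estimates the chance of error in each high-load round. This is done for a two-valued load, where the regret theorem assumes an exploration weight above $16$, and is then adapted to a continuous load. We keep the idea of treating the best arm first, but need only a bounded expected number of its samples. We also work directly at the weight $2$ required in \cite{sun2019}.

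Other policies that mix greedy and exploratory rounds include RandUCB \cite{vaswani2020} and $\epsilon$-exploring Thompson sampling \cite{jin2023}. Their guarantees do not cover ALTO. In particular, the logarithmic bound in \cite{vaswani2020} uses a known horizon and independent randomization for each arm.

\subsection{Proof Techniques}
The individual tools below are classical. Lemma \ref{light} is the argument of \cite{auer2002} with the clock of \cite{bnaya2013}, and we claim no novelty for it. Drawing the samples in advance, and comparing an index with a fixed level near the optimal mean, are standard \cite[Section 4.6 and Chapter 8]{lattimore2020}. The last deviation of a sample mean is a familiar device related to complete convergence \cite{hsu1947}. Dividing by the probability of an optimistic round appears in \cite{agrawal2013,vaswani2020}, and here takes the form of Wald's identity. The proof of Theorem \ref{periodic} borrows from \cite{wu2018} the idea of looking back to a low-load round in which the best arm was selected. What we add is the stopping time of Lemma \ref{wait} and the observation that its mean is all one needs.

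\section{System Model and Problem Formulation}\label{model}
We use the model of \cite{sun2019}. In period $t=1,\dots,T$, the TaV sees a finite nonempty set $\mathcal N(t)$ of candidate SeVs and a task of input size $x_t\ge0$. It selects $a_t\in\mathcal N(t)$, observes the \emph{bit offloading delay} $u(t,a_t)$, and suffers the delay $x_tu(t,a_t)$. Its goal is a small expected total delay.

The sets $\mathcal N(t)$ form an arbitrary fixed sequence, unknown to the TaV. The variables $u(t,n)\in[0,u_m]$ are independent, and for each $n$ they have a common distribution with mean $\mu_n$. Except in Theorem \ref{periodic}, the inputs are i.i.d., have finite mean, and are independent of the delays.

The last sentence spells out the ``random input'' of \cite{sun2019}, without requiring a continuous distribution. Some assumption of this kind is necessary: if all inputs equaled one random value, ALTO could be greedy forever.

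\section{The ALTO Algorithm}\label{algo}
Given thresholds $x^-<x^+$, let $\tilde x_t$ be $(x_t-x^-)/(x^+-x^-)$ clipped to $[0,1]$. If $x^-=x^+$, let $\tilde x_t=\ind\{x_t>x^-\}$. We call period $t$ \emph{light} if $x_t\le x^-$, in which case $\tilde x_t=0$.

Let $k_{t,n}$ count the selections of SeV $n$ in periods $1,\dots,t$, and let $\bar u_{t,n}$ be the average bit delay observed in them. If some candidate has never been selected, ALTO selects such a candidate $n$ and records $t_n=t$. Otherwise it selects a candidate minimizing
\begin{equation}\label{index}
\hat u_{t,n}=\bar u_{t-1,n}-u_m\sqrt{1-\tilde x_t}\;r_{t,n},
\end{equation}
where
\begin{equation}\label{radius}
r_{t,n}=\sqrt{\frac{2\ln(t-t_n)}{k_{t-1,n}}}.
\end{equation}
In both cases ties are resolved by a fixed order. This is the setting $\beta_0=2$ of all three theorems in \cite{sun2019}.

\section{Performance Analysis}\label{analysis}
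We first introduce the regret and two measures of sampling error. We then treat constant input, random input, and varying input combined with a changing SeV set.

\subsection{Learning Regret and Sampling Errors}
Split the horizon into \emph{epochs} $\mathcal T_1,\dots,\mathcal T_B$, the maximal intervals on which $\mathcal N(t)$ is constant. Epoch $b$ starts in period $\sigma_b$ and has candidate set $\mathcal N_b$. Let $\mu_b^*=\min_{n\in\mathcal N_b}\mu_n$, call the candidates attaining it \emph{optimal}, and fix one of them, $a_b^*$. Put $\delta_{n,b}=(\mu_n-\mu_b^*)/u_m$ and $\mathcal S_b=\{n\in\mathcal N_b:\delta_{n,b}>0\}$. The learning regret is
\begin{align}
R_T&=\sum_{b=1}^B\E\sum_{t\in\mathcal T_b}x_t\bigl(u(t,a_t)-\mu_b^*\bigr)\nonumber\\
&=u_m\sum_{b=1}^B\sum_{n\in\mathcal S_b}\delta_{n,b}\,
\E\sum_{t\in\mathcal T_b}x_t\ind\{a_t=n\},\label{regret}
\end{align}
since the delays of period $t$ are independent of $(x_t,a_t)$.

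Let $N$ be an upper bound on all $|\mathcal N_b|$, let $\delta>0$ be a lower bound on all positive $\delta_{n,b}$, and let $\rho=\Prb\{x_t\le x^-\}$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $N$, $\delta$, $u_m$, the thresholds and the input distribution.

We draw in advance an infinite i.i.d. sequence of delay \emph{samples} for each SeV, independently of the other SeVs and of the inputs, and let its $k$th selection return its $k$th sample. This preserves the law of $(x_t,a_t)_{t\le T}$, and hence \eqref{regret}. Let $e_{n,k}$ be the distance between $\mu_n$ and the average of the first $k$ samples of SeV $n$, divided by $u_m$. Hoeffding's inequality \cite{hoeffding1963} states that
\[
\Prb\{e_{n,k}>z\}\le2\exp(-2kz^2),\qquad z\ge0.
\]

We use it twice. Let $V_n$ be the number of integer pairs $(j,k)$ with $1\le k\le j$ and $e_{n,k}>\sqrt{2\ln j/k}$. Then
\begin{equation}\label{V}
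\E V_n\le1+\sum_{j\ge2}j\cdot2j^{-4}<\frac32 .
\end{equation}
Let $L_b$ be the supremum of those $k$ for which $e_{n,k}>\delta/4$ for some $n\in\mathcal N_b$, or $0$ if there are none. It is at most the sum of all such $k$, so
\begin{equation}\label{L}
\E L_b\le\sum_{k\ge1}k\cdot2N\exp(-k\delta^2/8)=O(1).
\end{equation}
Both $V_n$ and $L_b$ are functions of the samples alone.

Rescaling the delays changes no decision, so \emph{all proofs take $u_m=1$}. They repeatedly use the fact that $k_{t-1,n}$ takes a different value at each selection of $n$. Thus at most $K$ selections of $n$ have $1\le k_{t-1,n}\le K$, for any real $K\ge0$.

\subsection{Regret under Constant Input and a Changing SeV Set}
In light periods ALTO is a UCB rule, and the usual count applies no matter what happens between them.

\begin{lemma}\label{light}
On every sample path, for all $n\in\mathcal S_b$ and $t\in\mathcal T_b$, the number of light periods in $[\sigma_b,t]$ in which $n$ is selected is at most
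\[
\frac{8\ln t}{\delta_{n,b}^2}+1+V_n+V_{a_b^*}.
\]
\end{lemma}

\begin{theorem}\label{constant}
If $x_t=x^-=x^+=x_0$ for all $t$, then
\[
R_T\le x_0u_m\sum_{b=1}^B\sum_{n\in\mathcal S_b}
\left[\frac{8\ln T}{\delta_{n,b}}+4\delta_{n,b}\right].
\]
\end{theorem}
\begin{proof}
Both statements are proved in Appendix \ref{app:light}.
\end{proof}

\subsection{Regret under Random Input and a Fixed SeV Set}
Call a period $t\in\mathcal T_b$ \emph{early} if $k_{t-1,i}\le L_b$ for every optimal SeV $i$, and let $\tau_b$ be the number of early periods in the epoch. The next two lemmas are stated for any epoch, as this costs nothing. For a fixed SeV set, $b=\sigma_b=1$.

\begin{lemma}\label{wait}
If $\rho>0$, then $\E\tau_b=O(1+\ln\sigma_b)$.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:wait}.
\end{proof}

The reason is that a fraction $\rho$ of the early periods are light, in expectation, while Lemma \ref{light} leaves room for only logarithmically many of them. After the early periods an optimal SeV has an accurate empirical mean, and it needs no exploration term to compete.

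\begin{lemma}\label{late}
Let $n\in\mathcal S_b$. On every sample path, all but at most $\tau_b+L_b+1$ of the periods $t\in\mathcal T_b$ with $a_t=n$ satisfy
\begin{equation}\label{key}
1\le k_{t-1,n}\le\frac{8(1-\tilde x_t)\ln T}{\delta_{n,b}^2}.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:late}.
\end{proof}

Inequality \eqref{key} limits the total number of selections, and it cannot hold at all when $\tilde x_t=1$. These two facts give the two parts of the main theorem.

\begin{theorem}\label{main}
Let $B=1$ and $\rho>0$, and write $\delta_n=\delta_{n,1}$.

(1) For any $x^+\ge x^-$ and any $n\in\mathcal S_1$,
\[
\E k_{T,n}\le\frac{8\ln T}{\delta_n^2}+O(1).
\]

(2) If $x^+=x^-$, then
\[
R_T\le u_m\sum_{n\in\mathcal S_1}
\left[\frac{8\,\E[x_t\mid x_t\le x^-]\ln T}{\delta_n}+O(1)\right].
\]
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

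\begin{remark}
The reduction in \cite[Appendix C]{sun2019} writes $\ln t$ for $\ln(t-t_n)$. Our proofs cover that version too: set $t_n=0$ in \eqref{radius}.
\end{remark}

\begin{remark}
For $0<\eta<1$, defining $L_b$ with $\eta\delta/2$ in place of $\delta/4$ turns the $8$ in \eqref{key} into $2/(1-\eta)^2$. Hence Theorem \ref{main} holds with any constant larger than $2$ in place of $8$, the $O(1)$ terms depending on that constant.
\end{remark}

\subsection{Regret under Varying Input and a Changing SeV Set}
When both features are present, \cite{sun2019} treats the following deterministic case. Two SeVs appear at times $t_1\ne t_2$ and then stay. Their bit delays are constants $\mu_1<\mu_2=u_m$, and $\Delta=(\mu_2-\mu_1)/\mu_2$. The input is $\epsilon_0$ in even periods and $1-\epsilon_1$ in odd periods, where $\epsilon_0,\epsilon_1\in[0,1/2)$. The thresholds are $x^-=\epsilon_0$ and $x^+=1$.

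\begin{theorem}\label{periodic}
In this periodic case, the regret \eqref{regret} satisfies
\[
R_T\le\frac{2\mu_2\epsilon_0\ln T}{\Delta}+O(1),
\]
where $O(1)$ may depend on all the parameters except $T$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:periodic}.
\end{proof}

The random case was left as \cite[Conjecture 1]{sun2019}. It follows from Lemmas \ref{wait} and \ref{late}.

\begin{theorem}\label{joint}
Let $\rho>0$, $x^+\ge x^-$ and $T\ge2$. For every sequence of candidate sets with $B$ epochs, $R_T=O(B\ln T)$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:joint}.
\end{proof}

The constant does not depend on the number, positions or lengths of the epochs, so $B$ may grow with $T$.

\section{Conclusions}\label{concl}
We have reproved the regret bounds of ALTO and established the bound conjectured for random input with a changing SeV set. For random input, the only addition to the ordinary UCB analysis is the expected wait until the best SeV is accurately estimated. The argument uses the independence of the inputs over time, and correlated workloads are a natural next case to study.

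\appendices

\section{Proof of Lemma \ref{light} and Theorem \ref{constant}}\label{app:light}
Consider the light periods $s\in[\sigma_b,t]$ with $a_s=n$, leaving out the first-ever selection of $n$. In each of them the decision is made by \eqref{index}. For $i\in\{n,a_b^*\}$, the pair $(j,k)=(s-t_i,k_{s-1,i})$ satisfies $1\le k\le j$, and different periods give different pairs. So, apart from at most $V_n+V_{a_b^*}$ of these periods, $|\bar u_{s-1,i}-\mu_i|\le r_{s,i}$ for both values of $i$. In that case
\[
\mu_n-2r_{s,n}\le\hat u_{s,n}\le\hat u_{s,a_b^*}\le\mu_b^*,
\]
which gives $1\le k_{s-1,n}\le8\ln t/\delta_{n,b}^2$. At most $8\ln t/\delta_{n,b}^2$ selections satisfy this, and Lemma \ref{light} follows.

In Theorem \ref{constant} every period is light. By Lemma \ref{light} and \eqref{V}, SeV $n\in\mathcal S_b$ is selected at most $8\ln T/\delta_{n,b}^2+4$ times in epoch $b$, in expectation. Insert this into \eqref{regret}.\hfill$\square$

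\section{Proof of Lemma \ref{wait}}\label{app:wait}
Let $Y$ be the number of periods of epoch $b$ that are both early and light. Whether $t$ is early is determined by the samples and $x_1,\dots,x_{t-1}$, and so is independent of $x_t$. Summing over $t$ gives Wald's identity
\begin{equation}\label{wald}
\E Y=\sum_{t\in\mathcal T_b}\rho\,\Prb\{t\text{ is early}\}=\rho\,\E\tau_b .
\end{equation}

Selection counts never decrease, so the early periods are the first $\tau_b$ periods of the epoch. In them, each optimal SeV is selected at most $L_b+1$ times. For the other SeVs apply Lemma \ref{light} at the last early period, if there is one; this is allowed because the lemma holds on every sample path. With $C=8N/\delta^2$ we obtain
\[
Y\le N(L_b+1)+\sum_{n\in\mathcal S_b}(1+V_n+V_{a_b^*})+C\ln(\sigma_b+\tau_b).
\]
The first two terms have mean $O(1)$, by \eqref{V} and \eqref{L}. For the last, note that $\sigma_b+\tau_b\le\sigma_b(1+\tau_b)$, and that $C\ln(1+y)\le\rho y/2+O(1)$ uniformly in $y\ge0$. Hence \eqref{wald} yields
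\[
\rho\,\E\tau_b\le O(1)+C\ln\sigma_b+\frac\rho2\,\E\tau_b .
\]
Since $\tau_b\le T$, the last term is finite and can be moved to the left.\hfill$\square$

\section{Proof of Lemma \ref{late}}\label{app:late}
Discard the $\tau_b$ early periods and the at most $L_b+1$ selections of $n$ with $k_{t-1,n}\le L_b$. At any remaining selection, both $n$ and some optimal SeV $i$ have been selected more than $L_b$ times. So $k_{t-1,n}\ge1$, the decision is made by \eqref{index}, and both empirical means are within $\delta/4$ of the true ones. Therefore
\[
\mu_n-\frac\delta4-\sqrt{1-\tilde x_t}\;r_{t,n}
\le\hat u_{t,n}\le\hat u_{t,i}\le\bar u_{t-1,i}\le\mu_b^*+\frac\delta4 .
\]
As $\delta\le\delta_{n,b}$, we get $\sqrt{1-\tilde x_t}\,r_{t,n}\ge\delta_{n,b}/2$. Squaring gives \eqref{key}.\hfill$\square$

\section{Proof of Theorem \ref{main}}\label{app:main}
Since $\sigma_1=1$, Lemma \ref{wait} and \eqref{L} show that the expected number of exceptions in Lemma \ref{late} is $O(1)$. At most $8\ln T/\delta_n^2$ selections of $n$ satisfy \eqref{key}. This proves part (1).

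Let $I$ be $[0,x^-]$ or $(x^+,\infty)$. On the event $\{x_t\in I\}$ the value of $\tilde x_t$ is constant, so there $a_t$ agrees with a function of the samples and $x_1,\dots,x_{t-1}$. By independence,
\begin{multline}\label{weight}
\E\bigl[x_t\ind\{a_t=n,\,x_t\in I\}\bigr]\\
=\E[x_t\mid x_t\in I]\;\Prb\{a_t=n,\,x_t\in I\},
\end{multline}
where the conditional mean is read as $0$ if $\Prb\{x_t\in I\}=0$.

Now let $x^+=x^-$. A selection of $n$ with $x_t>x^-$ has $\tilde x_t=1$ and violates \eqref{key}, so the expected number of such selections is $O(1)$. Part (1) bounds the expected number with $x_t\le x^-$. Summing \eqref{weight} over $t$ and over both sets $I$ gives
\[
\E\sum_{t=1}^Tx_t\ind\{a_t=n\}
\le\E[x_1\mid x_1\le x^-]\,\frac{8\ln T}{\delta_n^2}+O(1).
\]
Part (2) follows from \eqref{regret}.\hfill$\square$

\section{Proof of Theorem \ref{periodic}}\label{app:periodic}
Here $\mu_2=u_m=1$ and the empirical means are exact. The factor $1-\tilde x_t$ equals $1$ in even periods and $\gamma=\epsilon_1/(1-\epsilon_0)<1$ in odd periods. For $t>\max\{t_1,t_2\}$, selecting SeV 2 requires
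\begin{equation}\label{need}
\sqrt{1-\tilde x_t}\;r_{t,2}\ge\Delta ,
\end{equation}
and hence $k_{t-1,2}\le2\ln t/\Delta^2$. Thus $k_{t,2}\le2\ln t/\Delta^2+O(1)$ for all $t$.

It follows that $r_{t,1}\to0$, and that for every large $t$ there is an even $s\in[t/2,t]$ with $a_s=1$. The decision in period $s$ shows that $r_{s,2}\le\Delta+r_{s,1}$. Since $k_{t-1,2}\ge k_{s-1,2}$,
\[
r_{t,2}\le r_{s,2}\sqrt{\frac{\ln(t-t_2)}{\ln(s-t_2)}}\le\Delta+o(1)
\qquad(t\to\infty).
\]
As $\gamma<1$, \eqref{need} fails for all large odd $t$. So all but finitely many selections of SeV 2 occur in even periods, where each costs $\epsilon_0\Delta$. The bound on $k_{T,2}$ gives $R_T\le2\epsilon_0\ln T/\Delta+O(1)$, and undoing the scaling restores the factor $\mu_2$.\hfill$\square$

\section{Proof of Theorem \ref{joint}}\label{app:joint}
By Lemmas \ref{wait} and \ref{late} and \eqref{L}, the expected number of selections of $n\in\mathcal S_b$ in epoch $b$ is at most
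\[
\frac{8\ln T}{\delta^2}+O(1+\ln\sigma_b)=O(\ln T).
\]
Splitting at $x^+$ and using \eqref{weight}, whose derivation holds for any $B$, we have
\[
\E\bigl[x_t\ind\{a_t=n\}\bigr]\le\bigl(x^++\E[x_1\mid x_1>x^+]\bigr)\Prb\{a_t=n\}.
\]
So each of the at most $BN$ terms of \eqref{regret} is $O(\ln T)$.\hfill$\square$

\end{document}
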